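# Sharpness-Aware Minimization Can Hallucinate at Every Condition Number Above One

Claude

*Autonomous unpublished manuscript*

## Abstract

Park, Jang, Ryu and Yang showed that Sharpness-Aware Minimization (SAM) can stall at *hallucinated minimizers*, where the shifted gradient vanishes but the gradient does not. Their existence theorems need a local maximizer, and their nonexistence result needs convexity. We determine what happens between these assumptions, for $L$-smooth losses satisfying the Polyak–Łojasiewicz (PL) inequality with constant $\mu$. Every stationary point of such a loss is a global minimizer. Nevertheless, attracting hallucinated minimizers occur for every condition number $\kappa=L/\mu>1$. In every dimension $d\ge2$, the largest possible gradient norm at a hallucinated minimizer of radius $\rho$ is exactly
$$
\frac{L\rho}{4e^{a\arctan a}/\sqrt{1+a^2}-1},\qquad a=\sqrt{\frac{2}{\kappa-1}}.
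$$
We also find the worst loss at which SAM can remain with arbitrarily small steps. As $\kappa\downarrow1$, this floor is $L\rho^2e^{-\pi a}$ up to a power of $a$, and hallucinated minimizers account for it. For $\kappa\ge2$ and $d\ge4$, it is $\Theta(L^2\rho^2/\mu)$. For large $\kappa$, this exceeds the loss at any hallucinated minimizer by a factor of order $\kappa$.

## 1 Introduction

Full-batch SAM [Foret et al., 2021] with radius $\rho>0$ is the iteration
$$
x_{k+1}=x_k-\eta_k\nabla f(x_k^+),\qquad x^+=x+\rho\,u(x),\qquad u(x)=\frac{\nabla f(x)}{\|\nabla f(x)\|}.
$$
Park et al. [2025] call $x$ a *hallucinated minimizer* if $\nabla f(x)\ne0$, $\nabla f(x^+)=0$, and $x$ locally minimizes $f^{\rm SAM}(x)=f(x^+)$. They prove that such points exist, for an interval of radii, when $f$ has a minimizer and an isolated local maximizer. They also prove that convex functions have none.

**The gap between existence and nonexistence.** These results leave open how much nonconvexity hallucination requires. A natural test is the PL inequality, the standard substitute for convexity in the analysis of overparameterized models. It excludes saddle points, spurious minima and isolated maximizers, so the existence theorems of Park et al. never apply. Smoothness gives $\|\nabla f(x)\|\le L\rho$ at any hallucinated minimizer. We ask for the best constant in this inequality under PL, and in particular whether it is zero.

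**Our results.** The best constant is
$$
G(\kappa)=\Big(\frac{4e^{a\arctan a}}{\sqrt{1+a^2}}-1\Big)^{-1},\qquad a=\sqrt{\frac2{\kappa-1}}.
$$

| $\kappa$ | $1$ | $1.1$ | $2$ | $3$ | $10$ | $\to\infty$ |
|---|---|---|---|---|---|---|
| $G(\kappa)$ | $0$ | $0.0027$ | $0.126$ | $0.192$ | $0.290$ | $1/3$ |

The extremal loss is minimized along a curve that bends slowly. Slow bending costs little in the condition number. Once the curve has turned through more than a right angle, a normal line to one part meets another part, and the ascent step lands on a minimizer. The fastest bending that PL permits is a logarithmic spiral, which explains the formula.

**Contributions.**

- We find the exact maximal size of hallucinated minimizers, for every PL constant and every lower curvature bound (Theorem 2.1).
- We determine exactly where the minimizers of a smooth PL function can lie, given one gradient (Theorem 2.2).
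- We show that nearly extremal hallucinated minimizers attract SAM, and that real-analytic attracting examples exist for every $\kappa>1$ (Theorem 3.1).
- We determine SAM's error floor under PL, up to a universal factor for $\kappa\ge2$ and with the sharp exponent as $\kappa\downarrow1$ (Theorem 3.2).

### 1.1 Related work

**Non-convergence of SAM.** The closest work is Park et al. [2025]. Earlier, Si and Yun [2023, Theorem 3.5] gave a sinusoid on which SAM converges to points with gradient norm $\Omega(L\rho)$. That example has local maximizers. They also showed that on smooth strongly convex losses, tuning the step size drives the error to zero.

**Error floors.** Oikonomou and Loizou [2025, Corollary 3.4] prove that under PL, SAM converges to a neighborhood of the minimum. Their bound on the neighborhood does not vanish with the step size. The perturbed descent inequality, as stated by Adly and Le [2026, Lemma 1], gives the limiting loss bound $L^2\rho^2/(2\mu)$. Adly and Le attain gradient norm $L\rho$ on a quadratic with step size $1/L$, but that oscillation disappears as the step size shrinks. We know of no earlier lower bound for deterministic SAM under PL that survives this limit. We show that $L^2\rho^2/\mu$ is the right order for $\kappa\ge2$, and that it can be improved exponentially as $\kappa\downarrow1$.

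**Geometry of PL functions.** Karimi et al. [2016] relate PL to error bounds. Hermant [2026] studies PL together with an assumed alignment between the negative gradient and the direction of a minimizer. Rubbens et al. [2025] and the preprint [arXiv:2612.26582] derive two-point inequalities for smooth PL functions, in order to analyze gradient descent. Theorem 2.2 gives the exact alignment that holds with no extra assumption.

**Borrowed tools.** Moreau envelopes are known to preserve Łojasiewicz inequalities [Li and Pong, 2018], and our extremal loss is a regularization in the style of Lasry and Lions [1986]. Logarithmic spirals arise in motion planning among growing discs [van den Berg and Overmars, 2007], and our upper bound reduces to a problem of that kind. The analytic example uses the classical near-isometric spiral map; see John [1961].

### 1.2 Notation and terminology

Fix $0<\mu<L$ and $0<\ell\le L$. Let $\mathcal F_d(L,\mu,\ell)$ consist of the $C^1$ functions $f:\mathbb R^d\to\mathbb R$ with $\inf f=0$ such that
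$$
\tfrac L2\|\cdot\|^2-f\ \text{ and }\ f+\tfrac\ell2\|\cdot\|^2\ \text{ are convex},\qquad \|\nabla f\|^2\ge2\mu f.
$$
The case $\ell=L$ is the usual class of $L$-smooth $\mu$-PL functions. Along gradient flow, $\sqrt{2f}$ falls by at least $\sqrt\mu$ per unit length. Hence minimizers exist, and we have the error bound [Karimi et al., 2016]
$$
\operatorname{dist}(x,\arg\min f)\le\|\nabla f(x)\|/\mu. \tag{1}
$$
In this class, $x$ is a hallucinated minimizer if and only if $\nabla f(x)\ne0$ and $f(x^+)=0$. We let SAM stop if it reaches a stationary point.

Throughout, we write
$$
\kappa=\frac L\mu,\quad T=1+\frac L\ell,\quad a=\sqrt{\frac T{\kappa-1}},\quad \alpha=\arctan a,\quad \sigma=e^{a\alpha}\cos\alpha,\quad G=\frac1{2T\sigma-1}.
$$
For $\ell=L$ we have $T=2$ and $G=G(\kappa)$. For $|\varphi|\le\pi/2$, define
$$
s(\varphi)=s_a(\varphi)=\max_{\varphi\le\theta\le\pi/2}e^{a(\theta-\varphi)}\cos\theta=
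\begin{cases}\sigma e^{-a\varphi},&\varphi\le\alpha,\\ \cos\varphi,&\varphi\ge\alpha.\end{cases} \tag{2}
$$
On this interval $s$ is $C^1$, and
$$
s(\varphi)\ge\cos\varphi,\qquad s'(\varphi)\le-a\,s(\varphi),\qquad s(\varphi)\ge\sigma\ge1\ \text{ if }\varphi\le0. \tag{3}
$$
We set $s(\varphi)=0$ for $\varphi>\pi/2$.

The substitution $f\mapsto Lb^2f(\cdot/b)$ maps $\mathcal F_d(1,\mu/L,\ell/L)$ onto $\mathcal F_d(L,\mu,\ell)$. It maps SAM orbits to SAM orbits, multiplying the radius by $b$ and dividing the steps by $L$. We may therefore take $L=1$ in proofs and build examples at any convenient radius. Examples extend to higher dimensions by ignoring the extra coordinates.

## 2 Existence and exact size of hallucinated minimizers

**Theorem 2.1.** *Let $\rho>0$. If $x$ is a hallucinated minimizer of $f\in\mathcal F_d(L,\mu,\ell)$ at radius $\rho$, then*
$$
\|\nabla f(x)\|\le G\,L\rho.
$$
*For every $d\ge2$ and every choice of $L,\mu,\ell,\rho$, equality holds for some $f$ and $x$.*

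The constant $G$ is positive for all $\kappa>1$ and $\ell>0$, and it tends to zero as $\kappa\downarrow1$ or $\ell\downarrow0$. Thus the nonexistence result for convex losses fails once any negative curvature is allowed, even if the condition number is arbitrarily close to one.

### 2.1 One gradient excludes minimizers from a spiral region

For a convex function, one gradient excludes minimizers from a half-space. The upper bound in Theorem 2.1 comes from the exact counterpart of this fact under PL.

**Theorem 2.2.** *Let $x,g,y\in\mathbb R^d$ with $g\ne0$, and put $p=x-g/L$. If some $f\in\mathcal F_d(L,\mu,\ell)$ has $\nabla f(x)=g$ and $f(y)=0$, then either $y=p$ or*
$$
\|y-p\|\ge\frac{2T\|g\|}L\,s(\varphi),\qquad \varphi=\angle(y-p,\,g)\in[0,\pi]. \tag{4}
$$
*For $d\ge2$, the converse also holds.*

*Sketch of proof.* Follow steepest ascent on a Moreau envelope of $f$. The PL inequality forces the envelope to grow along this path, while smoothness keeps it small near $p$ and near $y$. The path must therefore avoid two balls, centered at $p$ and $y$, whose radii grow at a fixed speed. It starts on the boundary of the first ball, and it cannot travel around that ball faster than a logarithmic spiral. If $y$ is too close, the two balls trap it. The full proof is in Appendices A.1 and A.3. ∎

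At a hallucinated minimizer, take $y=x^+$. Then $\varphi=0$ and $\|y-p\|=\rho+\|g\|/L$, so (4) reads $\|g\|\le GL\rho$.

### 2.2 A loss that attains the bound

Take $L=1$ and write $e_\varphi=(\cos\varphi,\sin\varphi)$. With $\varphi$ ranging over $[-\pi/2,\pi/2]$, define
$$
S=\{2Ts(\varphi)e_\varphi\},\qquad C=\{re_\varphi:0\le r\le2Ts(\varphi)\},\qquad P(re_\varphi)=rs(\varphi)-\frac{r^2}{2T}.
$$
The curve $S$ leaves the origin along a circle and continues along a logarithmic spiral. Our loss is
$$
f_\ast(x)=\min_{q\in C}\Big\{P(q)+\tfrac12\|x-q\|^2\Big\}. \tag{5}
$$

**Proposition 2.3.** *The function $f_\ast$ has the following properties.*

1. *It belongs to $\mathcal F_2(1,\mu,\ell)$, and its minimizer set is $S$.*
2. *On the quarter disc $Q=\{\|x\|\le1,\ x_1\ge0,\ x_2\le0\}$, we have $f_\ast(x)=\frac12\|x\|^2$ and $\nabla f_\ast(x)=x$.*
3. *Near each point of $S$ with $-\pi/2<\varphi<0$, we have $f_\ast=\frac12\operatorname{dist}(\cdot,S)^2$.*

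The proof is in Appendix A.2. At $x=(1,0)$, the gradient of $f_\ast$ has norm one. With $\rho=2T\sigma-1$, the perturbed point is $x^+=(2T\sigma,0)\in S$. This is the equality case of Theorem 2.1.

**The role of non-unique minimizers.** If the minimizer is unique, (1) gives $\rho\le\|\nabla f(x)\|/\mu$ at a hallucinated minimizer. This forces $\kappa G(\kappa)\ge1$. Since $G(4)\approx0.226<1/4$ and the classes are nested, hallucination at $\kappa\le4$ requires more than one minimizer.

**Unnormalized SAM.** Theorem 2.2 also applies to the update $x\mapsto x-\eta\nabla f(x+\lambda\nabla f(x))$ with $\lambda>0$, studied by Andriushchenko and Flammarion [2022]. For $d\ge2$, this update has a nonstationary fixed point for some loss in the class if and only if $\lambda L\ge1/G$.

## 3 Dynamical properties under the PL inequality

### 3.1 Nearly extremal hallucinated minimizers are attractors

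Call a hallucinated minimizer $x_h$ *attracting* if, for every $\varepsilon>0$, there are a neighborhood $U$ of $x_h$ and a number $\bar\eta>0$ with the following property. Whenever $x_0\in U$, $0<\eta_k\le\bar\eta$ and $\sum_k\eta_k=\infty$, SAM converges to a hallucinated minimizer within distance $\varepsilon$ of $x_h$.

**Theorem 3.1.** *Fix $L,\mu,\ell,\rho$ and $d\ge2$.*

1. *For every $\gamma\in(0,G)$, some $f\in\mathcal F_d(L,\mu,\ell)$ has an attracting hallucinated minimizer with $\|\nabla f(x_h)\|=\gamma L\rho$ and $f(x_h)=\frac12\gamma^2L\rho^2$.*
2. *Some real-analytic $f\in\mathcal F_d(L,\mu,\ell)$ has an attracting hallucinated minimizer.*

The proof is in Appendix B.1.

**Connection to warm starts.** Park et al. explain the benefit of a warm start by its moving the iterates away from high-loss regions near maximizers. Low loss alone does not exclude hallucination. Fix $\rho$ strictly between $2T\sigma$ and $2Ts(-\pi/2)$. Appendix B.1 shows that every point $te_\varphi$ with $t=2Ts(\varphi)-\rho\in(0,1)$ is an attracting hallucinated minimizer of $f_\ast$. These points have arbitrarily small loss, although the admissible step size depends on the point.

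### 3.2 The error floor of SAM

For SAM with constant step size $\eta$, define
$$
E_d(\kappa)=\sup_{f\in\mathcal F_d(L,\mu,L)}\ \limsup_{\eta\downarrow0}\ \sup_{x_0}\ \limsup_{k\to\infty}\ \frac{f(x_k)}{L\rho^2}.
$$
By scaling, this depends only on $d$ and $\kappa$. The loss is fixed before the step size shrinks, so oscillations caused by the step size do not contribute.

**Theorem 3.2.** *There are universal constants $a_0,c>0$ such that the following hold.*

1. *If $d\ge2$ and $a=\sqrt{2/(\kappa-1)}\ge a_0$, then $\frac12G(\kappa)^2\le E_d(\kappa)\le64a^{128}G(\kappa)^2$. Hence, uniformly in $d\ge2$,*
$$
\log E_d(\kappa)=-\pi\sqrt{\frac2{\kappa-1}}+O\Big(\log\frac1{\kappa-1}\Big)\qquad\text{as }\kappa\downarrow1.
$$
2. *If $d\ge4$ and $\kappa\ge2$, then $c\kappa\le E_d(\kappa)\le\kappa/2$.*

The proof is in Appendices B.2 and B.3. The examples behind both lower bounds trap open sets of initializations. We have not optimized the power of $a$.

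**Interpretation.** Near $\kappa=1$, no failure of small-step SAM is worse than hallucination, apart from a power of $a$. For large $\kappa$, there are worse failures. Every hallucinated minimizer lies at distance $\rho$ from a minimizer, so its loss is at most $L\rho^2/2$. Part 2 reaches loss of order $\kappa L\rho^2$ by trapping SAM near a helix that lies in a level set of $f$.

## 4 Conclusion

Hallucinated minimizers need no maximizer, no saddle point and only arbitrarily slight nonconvexity. Under PL, their largest gradient norm is exactly $GL\rho$. They determine the exponential order of SAM's error floor near $\kappa=1$, while moving orbits determine its order for large $\kappa$.

Two questions remain. First, $f_\ast$ has a Lipschitz gradient but is not $C^2$, and we have not found the best constant among $C^2$ or analytic losses; Theorems 2.1 and 3.1 place it in $(0,G]$. Second, our floor of order $\kappa$ uses four dimensions, and we have not settled dimensions two and three.

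## Appendix A. Proofs for Section 2

### A.1 Necessity in Theorem 2.2

We begin with the problem of escaping from two growing balls.

**Lemma A.1.** *Let $a>0$, $\alpha=\arctan a$ and $y\ne0$. Let $c:[0,\infty)\to\mathbb R^d$ be $1$-Lipschitz with $r_0=\|c(0)\|>0$. Suppose that for all $\tau\ge0$,*
$$
\min\{\|c(\tau)\|,\|c(\tau)-y\|\}\ge r(\tau):=r_0+\tau\sin\alpha.
$$
*Then $\|y\|\ge2r_0s_a(\varphi)$, where $\varphi=\angle(c(0),y)$.*

*Proof.* At $\tau=0$, the hypothesis gives $\|y\|\ge2r_0\cos\varphi$. This proves the claim when $\varphi\ge\alpha$, so assume $\varphi<\alpha$.

Whenever $c(\tau)$ is closer to $y$ than to $0$, reflect it in the perpendicular bisector of $0$ and $y$. This folding map is $1$-Lipschitz, fixes $c(0)$, and preserves the minimum of the two distances. We may therefore assume that $n=\|c\|$ and $\theta=\angle(c,y)$ satisfy
$$
n\ge r,\qquad n\cos\theta\le\|y\|/2
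$$
at all times.

The functions $n$ and $\theta$ are Lipschitz, and $\dot n^2+n^2\dot\theta^2\le1$ almost everywhere. By Cauchy–Schwarz, $\dot n\sin\alpha+n\dot\theta\cos\alpha\le1$. Dividing by $n$ and using $n\ge r$ gives
$$
\dot\theta\cos\alpha\le\frac1r-\frac{\dot n}n\sin\alpha.
$$
Integrate, and use $n(0)=r_0$ and $n\ge r$ again:
$$
(\theta-\varphi)\cos\alpha\le\frac1{\sin\alpha}\log\frac r{r_0}-\sin\alpha\,\log\frac n{r_0}\le\frac{\cos^2\alpha}{\sin\alpha}\log\frac r{r_0}.
$$
Thus $\theta\le\varphi+a^{-1}\log(r/r_0)$. At the time when $r=r_0e^{a(\alpha-\varphi)}$, we have $\theta\le\alpha$. Consequently,
$$
\|y\|/2\ge n\cos\theta\ge r_0e^{a(\alpha-\varphi)}\cos\alpha=r_0s_a(\varphi).\qquad∎
$$

*Proof of (4).* Take $L=1$ and translate so that $p=0$, which makes $x=g$. Assume $y\ne0$. Put $\psi=f(x)-\frac12\|g\|^2$. The upper curvature bound at $x$ and at $y$ gives, for all $z$,
$$
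f(z)\le\psi+\tfrac12\|z\|^2,\qquad f(z)\le\tfrac12\|z-y\|^2. \tag{6}
$$
In particular, $\psi\ge f(0)\ge0$.

Fix $t\in(1,T)$ and consider the Moreau envelope
$$
F(c)=\min_z\Big\{f(z)+\frac{\|z-c\|^2}{2(t-1)}\Big\}.
$$
Since $t-1<1/\ell$, the objective is strongly convex. Its minimizer $z=z(c)$ is Lipschitz in $c$, and $\nabla F(c)=(c-z)/(t-1)=\nabla f(z)$. The PL inequality gives
$$
2F(c)=2f(z)+(t-1)\|\nabla f(z)\|^2\le(\kappa+t-1)\|\nabla F(c)\|^2. \tag{7}
$$
Taking envelopes in (6) and using $\psi\ge0$ gives
$$
F(c)\le\psi+\frac1{2t}\min\{\|c\|,\|c-y\|\}^2. \tag{8}
$$
At $c_0=tg=x+(t-1)g$, we have $z(c_0)=x$. Hence $F(c_0)=\psi+\frac t2\|g\|^2$.

On the open set $\{F>\psi\}$, define $R=\sqrt{2t(F-\psi)}$. Then $R(c_0)=\|c_0\|$, and (8) says that $R(c)\le\min\{\|c\|,\|c-y\|\}$. By (7) and $\psi\ge0$,
$$
\|\nabla R\|^2=\frac{t\|\nabla F\|^2}{2(F-\psi)}\ge\frac t{\kappa+t-1}=\sin^2\alpha_t,
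$$
where $a_t=\sqrt{t/(\kappa-1)}$ and $\alpha_t=\arctan a_t$.

Solve $\dot c=\nabla F(c)/\|\nabla F(c)\|$ from $c_0$. Along the solution $F$ increases, so (7) keeps $\nabla F$ bounded away from zero. The solution has unit speed and therefore exists for all $\tau\ge0$. It satisfies $R(c(\tau))\ge\|c_0\|+\tau\sin\alpha_t$.

Lemma A.1 now gives $\|y\|\ge2t\|g\|s_{a_t}(\varphi)$. Letting $t\uparrow T$ proves (4). ∎

### A.2 Proof of Proposition 2.3

**Convexity.** Suppose $b$ is $C^1$ and piecewise $C^2$ on $(-\pi/2,\pi/2)$. The function $re_\varphi\mapsto rb(\varphi)$ is $C^1$ on the open right half-plane. On each piece, its Hessian has eigenvalues $0$ and $(b+b'')/r$. It is therefore convex if $b+b''\ge0$ on each piece.

For $b=s$, the two values of $b+b''$ are $(1+a^2)s$ and $0$. Thus $N(re_\varphi)=rs(\varphi)$ is convex, and by continuity it is convex on the closed half-plane.

For $b=1/s$, the two values are $(1+a^2)/s$ and $2\sec^3\varphi$. The compact set $C$ is the closure of a sublevel set of $r/s(\varphi)$, so it is convex.

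**Curvature bounds.** Since $1-1/T=1/(1+\ell)$, definition (5) is equivalent to
$$
\tfrac12\|x\|^2-f_\ast(x)=\max_{q\in C}\Big\{\langle x,q\rangle-N(q)-\frac{\|q\|^2}{2(1+\ell)}\Big\}. \tag{9}
$$
The right side is the conjugate of a closed $\frac1{1+\ell}$-strongly convex function. It is therefore convex, and its gradient is the unique maximizer $q(x)$, which is $(1+\ell)$-Lipschitz in $x$. Hence both $\frac12\|\cdot\|^2-f_\ast$ and $f_\ast+\frac\ell2\|\cdot\|^2$ are convex, and $\nabla f_\ast(x)=x-q(x)$.

On $C$, the function $P$ is nonnegative and vanishes exactly on $S$. So $f_\ast\ge0$, with zero set $S$.

**The PL inequality.** Write $q=q(x)$ and $g=x-q$, so that $f_\ast(x)=P(q)+\frac12\|g\|^2$. If $P(q)=0$, the inequality is immediate.

Otherwise $q=re_\varphi$ with $0<r<2Ts(\varphi)$ and $\varphi<\pi/2$. A small increase of $\varphi$ keeps $q$ in $C$. Optimality in (5) therefore gives $rs'(\varphi)-r\langle g,e_{\varphi+\pi/2}\rangle\ge0$. By (3),
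$$
\|g\|\ge-s'(\varphi)\ge a\,s(\varphi). \tag{10}
$$
Maximizing the formula for $P$ over $r$ then yields
$$
P(q)\le\frac T2s(\varphi)^2\le\frac T{2a^2}\|g\|^2=\frac{\kappa-1}2\|g\|^2.
$$
Thus $f_\ast(x)\le\frac\kappa2\|g\|^2$, which proves part 1.

**The quarter disc.** Let $x\in Q$ and $q=re_\varphi\in C$. If $\varphi\ge0$, then (3) gives $\langle x,q\rangle\le r\cos\varphi\le N(q)$. If $\varphi\le0$, it gives $\langle x,q\rangle\le r\le N(q)$. The maximizer in (9) is therefore $q(x)=0$, which proves part 2.

**The neighborhood of the spiral.** Let $y\in S$ have polar angle in $(-\pi/2,0)$. Then $q(y)=y$. For $x$ near $y$, the point $q(x)$ has negative polar angle and $\|x-q(x)\|<a$. By (3) and (10), this forces $P(q(x))=0$, that is, $q(x)\in S$. Hence $f_\ast(x)\ge\frac12\operatorname{dist}(x,S)^2$. The reverse inequality follows from (5), which proves part 3. ∎

### A.3 Sufficiency in Theorem 2.2

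Again take $L=1$, $p=0$ and $x=g$. If $\langle y,g\rangle\le0$, use $f(z)=\frac12\max\{0,\langle z,g\rangle/\|g\|\}^2$.

Otherwise $\varphi<\pi/2$. Rescale so that $\|y\|=2Ts(\varphi)$. Then (4) says that $\|g\|\le1$. Choose orthonormal coordinates in which $g=(\|g\|,0)$ and $y=2Ts(\varphi)e_\varphi$ lie in the first coordinate plane. Now $x\in Q$ and $y\in S$, so $f_\ast$ has the required properties. ∎

## Appendix B. Proofs for Section 3

### B.1 Proof of Theorem 3.1

Write $\Phi(x)=x^+$. The next lemma adapts the acute-angle argument in the attractor theorem of Park et al. [2025] to a hypersurface of minimizers.

**Lemma B.1.** *Let $f\ge0$ be $C^2$ near $x_h$, with $\nabla f(x_h)\ne0$. Suppose $f=\frac12h^2$ near $y=\Phi(x_h)$, where $h$ is $C^1$ and $h(y)=0$. If*
$$
m=\langle\nabla h(y),D\Phi(x_h)\nabla h(y)\rangle>0,
$$
*then $x_h$ is an attracting hallucinated minimizer.*

*Proof.* Put $\delta=h\circ\Phi$. Choose a closed ball $B$ about $x_h$, of radius at most $\varepsilon$, on which $\nabla f\ne0$ and $\nabla f(x^+)=\delta(x)\nabla h(x^+)$. Shrink it so that, for some $K$ and all $x,\xi\in B$,
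$$
\|\nabla h(x^+)\|\le K,\qquad m/2\le\langle\nabla\delta(\xi),\nabla h(x^+)\rangle\le2m.
$$
Let $\bar\eta=1/(2m)$ and $\delta_k=\delta(x_k)$. If $x_k,x_{k+1}\in B$, the mean value theorem gives
$$
|\delta_{k+1}|\le(1-m\eta_k/2)|\delta_k|.
$$
So if $x_0,\dots,x_k\in B$, telescoping gives $\sum_{j<k}\eta_j|\delta_j|\le\frac2m(|\delta_0|-|\delta_k|)$. Since $\eta_k\le2/m$, it follows that
$$
\sum_{j\le k}\|x_{j+1}-x_j\|\le K\sum_{j\le k}\eta_j|\delta_j|\le\frac{2K}m|\delta_0|.
$$
For $x_0$ close to $x_h$, induction shows that the orbit stays in $B$ and has finite length. Moreover, $\sum\eta_k=\infty$ gives $\delta_k\to0$. The limit has nonzero gradient, and its perturbed point is a global minimizer. ∎

*Proof of part 1.* Let $x_h=te_\varphi$ be any interior point of $Q$, and put $\rho=2Ts(\varphi)-t$. Then $x_h^+\in S$. By Proposition 2.3, $f_\ast=\frac12h^2$ near $x_h^+$, where $h$ is the signed distance to the spiral. Also,
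$$
D\Phi(x_h)=I+\frac\rho t\big(I-e_\varphi e_\varphi^\top\big)\succeq I.
$$
Lemma B.1 shows that $x_h$ is attracting.

The ratio $\|\nabla f_\ast(x_h)\|/\rho$ equals $\gamma$ when $t=2Ts(\varphi)\gamma/(1+\gamma)$. Since $\gamma<G$, this value of $t$ is less than one for $\varphi<0$ close to zero. Finally, $f_\ast(x_h)=t^2/2=\gamma^2\rho^2/2$. ∎

*Proof of part 2.* Identify $\mathbb R^2$ with $\mathbb C$. For $0<\epsilon<1$, let
$$
\beta(z)=\frac\epsilon2\log(1+|z|^2),\qquad h(z)=\operatorname{Im}\big(ze^{-i\beta(z)}\big),\qquad f=\tfrac12h^2.
$$
We have $|z|\,\|\nabla\beta\|\le\epsilon$, $|z|^2\|\nabla^2\beta\|\le\epsilon$ and $|h|\le|z|$. Differentiating $h$ twice gives
$$
\big|\|\nabla h\|-1\big|\le\epsilon,\qquad |h|\,\|\nabla^2h\|\le3\epsilon+\epsilon^2\le4\epsilon.
$$
Hence $-4\epsilon I\preceq\nabla^2f\preceq(1+7\epsilon)I$ and $\|\nabla f\|^2\ge2(1-\epsilon)^2f$. For small $\epsilon$, the real-analytic function $Lf/(1+7\epsilon)$ belongs to $\mathcal F_2(L,\mu,\ell)$.

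Put $\nu=\nabla h/\|\nabla h\|$, which equals $u$ wherever $h>0$. We have $\nu(0)=i$, and $D\nu(0)=0$ because $h$ is odd. The function $\rho\mapsto h(i\rho)=\rho\cos\beta(i\rho)$ changes sign at $\rho_0=\sqrt{e^{\pi/\epsilon}-1}$.

Choose $x_h$ close to $0$ with $h(x_h)>0$. The intermediate value theorem gives $\rho$ close to $\rho_0$ with $h(x_h+\rho\nu(x_h))=0$. The matrix $D\Phi(x_h)=I+\rho D\nu(x_h)$ is close to $I$, so Lemma B.1 applies. Rescaling gives the prescribed radius. ∎

### B.2 Proof of Theorem 3.2, part 1

Here $L=\ell=1$ and $T=2$. Letting $\gamma\uparrow G$ in Theorem 3.1 gives
$$
E_d(\kappa)\ge\tfrac12G(\kappa)^2\qquad(\kappa>1,\ d\ge2). \tag{11}
$$
For the upper bound, we show that SAM moves downhill unless the gradient is exponentially small.

**Lemma B.2.** *There is a universal $a_0\ge4$ such that the following holds for $a\ge a_0$. If $f\in\mathcal F_d(1,\mu,1)$, $\nabla f(x)\ne0$ and $\langle\nabla f(x^+),\nabla f(x)\rangle\le0$, then*
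$$
\rho\ge\sigma a^{-64}\|\nabla f(x)\|.
$$

*Proof.* Rescale and translate so that $x=\nabla f(x)=u$ is a unit vector. By decreasing $\rho$, we may assume that $g'=\nabla f(x^+)$ is perpendicular to $u$. Write
$$
D=1+\rho,\qquad x^+=Du,\qquad m=\|g'\|=bD.
$$
Smoothness gives $\sqrt{1+m^2}\le\rho$. Thus $D\ge2$ and $m\le D-1$. Note also that $\kappa=1+2/a^2\le2$.

*Step 1: a minimizer lies near the origin.* By (1), some minimizer $y_0$ has $\|y_0-u\|\le\kappa$. Theorem 2.2 and (3) give $\|y_0\|^2\ge4\langle y_0,u\rangle$. Hence $\kappa^2\ge1+\frac12\|y_0\|^2$, and so $\|y_0\|\le4/a\le1$.

*Step 2: $b\le16a^{-1}\log a$.* We may assume $b\ge4/a$, since otherwise the claim is immediate. Then $\|y_0\|\le m/2$. The vector $w=y_0-(x^+-g')$ satisfies
$$
\langle w,g'/m\rangle\ge m/2,\qquad \|w\|\le1+D+m\le2D.
$$
Its angle $\varphi'$ with $g'$ has $\cos\varphi'\ge b/4$, so $\varphi'\le\pi/2-b/4$. Taking $\theta=\pi/2-b/8$ in (2) gives $s(\varphi')\ge\frac b{16}e^{ab/8}$. Theorem 2.2, applied at $x^+$, yields
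$$
2D\ge\|w\|\ge4bD\cdot\frac b{16}e^{ab/8}.
$$
Thus $e^{ab/8}\le8/b^2\le a^2$, as claimed.

*Step 3: the radius is large.* By (1), some minimizer $y$ has $\|y-Du\|\le\kappa m\le2bD$. For $a_0$ large, Step 2 gives $2b\le1/2$ and $4b\le\alpha$. Then $0<\|y\|\le2D$ and $\angle(y,u)\le\arcsin(2b)\le4b$. Theorem 2.2, applied at $x$, gives
$$
2D\ge4\sigma e^{-4ab}\ge4\sigma a^{-64}.
$$
Since $\rho\ge D/2$, the lemma follows. ∎

Put $\Gamma=2a^{64}/\sigma$. We claim that some $c_1=c_1(d,\kappa)>0$ satisfies
$$
\langle\nabla f(x^+),\nabla f(x)\rangle\ge c_1\|\nabla f(x)\|^2\qquad\text{whenever }\|\nabla f(x)\|\ge\Gamma\rho. \tag{12}
$$
Normalize so that $x=0$ and $\|\nabla f(0)\|=1$. Then $\rho\in[0,1/\Gamma]$ and $f(0)\le\kappa/2$. By Arzelà–Ascoli, the normalized functions are precompact in $C^1_{\rm loc}$. Any limit is nonnegative, $1$-smooth and satisfies $\|\nabla f\|^2\ge2\mu f$. Gradient descent shows that its infimum is zero, so it belongs to the class. The inner product in (12) is therefore a continuous function on a compact set of pairs $(f,\rho)$. It is positive by Lemma B.2, which proves the claim.

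Now consider one SAM step. If $\|\nabla f(x_k)\|\ge\Gamma\rho$, then $\|\nabla f(x_k^+)\|\le(1+1/\Gamma)\|\nabla f(x_k)\|$. For $\eta\le c_1(1+1/\Gamma)^{-2}$, smoothness, (12) and PL give
$$
f(x_{k+1})\le(1-\eta c_1/\kappa)f(x_k).
$$
If instead $\|\nabla f(x_k)\|<\Gamma\rho$, the step has length at most $\eta(1+\Gamma)\rho$. In this case
$$
f(x_{k+1})\le\tfrac12\kappa\Gamma^2\rho^2+O(\eta),
$$
uniformly in $x_k$. Together, the two cases give $\limsup_kf(x_k)\le\frac12\kappa\Gamma^2\rho^2+O(\eta)$ for every $x_0$. Since $\kappa\le2$ and $G\ge1/(4\sigma)$, we obtain $E_d(\kappa)\le64a^{128}G^2$.

Finally, $a\arctan a=\pi a/2+O(1)$, so $\log G=-\pi a/2+O(\log a)$. This gives the stated asymptotics. ∎

### B.3 Proof of Theorem 3.2, part 2

**Upper bound.** This part is standard. For $\eta\le1/L$, smoothness gives [Adly and Le, 2026, Lemma 1]
$$
f(x_{k+1})\le f(x_k)-\tfrac\eta2\big(\|\nabla f(x_k)\|^2-L^2\rho^2\big)\le(1-\eta\mu)f(x_k)+\tfrac\eta2L^2\rho^2.
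$$
Hence $E_d(\kappa)\le\kappa/2$.

**A function without critical points.** Let $W(\delta,\xi)=\xi+\frac12\delta^2-\delta\xi$. We need a smooth $H:\mathbb C\times\mathbb R\to\mathbb R$ that has no critical points and equals its last argument $w$ outside a compact set. We also require
$$
H(re^{i\xi},w)=
\begin{cases}-r&\text{near }(r,\xi,w)=(\tfrac12,0,0),\\ W(2-r,\ \xi-\pi)&\text{near }(r,\xi,w)=(2,\pi,0).\end{cases}
$$
We use the disc theorem [Palais, 1960; Hirsch, 1976, Chapter 8, §3]: two smooth orientation-preserving embeddings of a closed $n$-ball in a connected oriented $n$-manifold without boundary differ by a compactly supported diffeomorphism.

Each prescribed function has nonzero gradient at its base point. It is therefore the last coordinate of an orientation-preserving embedding into $\mathbb R^3$ of a small closed ball about that point. Translate the first coordinate so that the two images are disjoint. Apply the disc theorem to the first ball, and then to the second ball within the complement of the first image. This extends both embeddings to one compactly supported diffeomorphism of $\mathbb R^3$. Let $H$ be its last coordinate.

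**The loss.** On $\mathbb R^4=\mathbb C\times\mathbb R\times\mathbb R$, define
$$
h(z,v,w)=H(e^{-iv}z,w),\qquad f_M=\frac{(M+h)^2}{2M}.
$$
The function $h$ is periodic in $v$. It equals $w$ outside a set $Z=\{|z|+|w|\le A\}$, where we take $A\ge3$. Hence $\nabla h$ and $\nabla^2h$ are bounded, $\nabla^2h$ vanishes outside $Z$, and $\|\nabla h\|\ge c_0:=\inf\|\nabla H\|>0$.

Take $M\ge1+2\sup_Z|h|$. Then $1+h/M\in[\frac12,\frac32]$ on $Z$, and
$$
\nabla^2f_M=\frac{\nabla h\,\nabla h^\top}M+\Big(1+\frac hM\Big)\nabla^2h,\qquad \|\nabla f_M\|^2\ge\frac{2c_0^2}Mf_M.
$$
Thus $f_M$ is $L_0$-smooth for some $L_0$ independent of $M$. Its minimum is zero, and it is PL with $\kappa=L_0M/c_0^2$. On $Z$ we have $f_M\ge M/8$.

**A trapping region.** Let $\rho=5/2$. Write $z=(\frac12+\delta)e^{i\phi}$ and $\xi=\phi-v\pmod{2\pi}$, and suppose that $\delta,\xi,w$ are small. Let $\mathbf e_r,\mathbf e_\phi,\mathbf e_v$ be the orthonormal cylindrical frame at $x$.

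Then $u(x)=-\mathbf e_r$. So $x^+$ has first coordinate $(2-\delta)e^{i(\phi+\pi)}$ and the same $v$ and $w$. The radial and angular unit vectors at $x^+$ are $-\mathbf e_r$ and $-\mathbf e_\phi$. Therefore
$$
\nabla h(x^+)=W_\delta\,\mathbf e_r-\frac{W_\xi}{2-\delta}\,\mathbf e_\phi-W_\xi\,\mathbf e_v,\qquad W_\delta=\delta-\xi,\quad W_\xi=1-\delta.
$$
The SAM step on $f_M$ is $-\eta'\nabla h(x^+)$, where $\eta'=\eta(1+h(x^+)/M)\in[\eta/2,3\eta/2]$. It leaves $w$ unchanged. It sends $(\delta,\xi)$ to $(\delta,\xi)+\eta'V(\delta,\xi)+O(\eta'^2)$, uniformly in $v$, where
$$
V(\delta,\xi)=\left(\xi-\delta,\ \ (1-\delta)\Big[\frac1{(2-\delta)(\frac12+\delta)}-1\Big]\right).
$$
We have $V(0,0)=0$ and
$$
DV(0,0)=\begin{pmatrix}-1&1\\-3/2&0\end{pmatrix}.
$$
This matrix has negative trace and positive determinant. Hence some positive definite quadratic form $\Lambda$ satisfies $\langle\nabla\Lambda,V\rangle\le-c_2\Lambda$ near the origin, with $c_2>0$. Along SAM,
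$$
\Lambda_{k+1}\le(1-c_2\eta')\Lambda_k+O(\eta'^2).
$$
For small fixed $\varepsilon$, the open tube $\{\Lambda<\varepsilon,\ |w|<\varepsilon\}\subset Z$ is therefore forward invariant for all sufficiently small $\eta$. Every orbit in it has loss at least $M/8$. Thus, for $d\ge4$,
$$
E_d(\kappa)\ge\frac M{8L_0\rho^2}=\frac{c_0^2}{50L_0^2}\,\kappa
$$
for all $\kappa$ above a universal constant $\kappa_1$.

For $2\le\kappa\le\kappa_1$, the nesting of the classes and (11) give $E_d(\kappa)\ge\frac12G(2)^2$. Decreasing $c$ covers this range. ∎

## References

- S. Adly and B. K. Le. Stationarity floors and vanishing perturbations in sharpness-aware minimization. arXiv:2608.06692, 2026.
- M. Andriushchenko and N. Flammarion. Towards understanding sharpness-aware minimization. *ICML*, 2022.
- J. van den Berg and M. Overmars. Computing shortest safe path amidst growing discs in the plane. *Dagstuhl Seminar Proceedings* 06421, 2007.
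- *Exact worst-case rates for (proximal) gradient descent under a Polyak–Łojasiewicz inequality.* arXiv:2612.26582, 2026.
- P. Foret, A. Kleiner, H. Mobahi and B. Neyshabur. Sharpness-aware minimization for efficiently improving generalization. *ICLR*, 2021.
- J. Hermant. Acceleration for Polyak–Łojasiewicz functions with a gradient aiming condition. arXiv:2602.10022, 2026.
- M. W. Hirsch. *Differential Topology*. Springer, 1976.
- F. John. Rotation and strain. *Communications on Pure and Applied Mathematics* 14, 1961.
- H. Karimi, J. Nutini and M. Schmidt. Linear convergence of gradient and proximal-gradient methods under the Polyak–Łojasiewicz condition. *ECML PKDD*, 2016.
- J.-M. Lasry and P.-L. Lions. A remark on regularization in Hilbert spaces. *Israel Journal of Mathematics* 55, 1986.
- G. Li and T. K. Pong. Calculus of the exponent of Kurdyka–Łojasiewicz inequality and its applications to linear convergence of first-order methods. *Foundations of Computational Mathematics* 18, 2018.
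- D. Oikonomou and N. Loizou. Sharpness-aware minimization: General analysis and improved rates. *ICLR*, 2025.
- R. S. Palais. Extending diffeomorphisms. *Proceedings of the American Mathematical Society* 11, 1960.
- C. Park, U. Jang, E. K. Ryu and I. Yang. Sharpness-aware minimization can hallucinate minimizers. arXiv:2509.21818, 2025.
- A. Rubbens, J. M. Hendrickx and A. Taylor. A constructive approach to strengthen algebraic descriptions of function and operator classes. Preprint, 2025.
- D. Si and C. Yun. Practical sharpness-aware minimization cannot converge all the way to optima. *NeurIPS*, 2023.
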